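# The cost of privatizing the degree sequence in network models with unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private inference in network models usually starts from the degree sequence. We determine what such procedures can achieve when an edge may carry any nonnegative weight and edge privacy must hide that weight. We consider a class of models with independent edges and vertex parameters in a fixed interval, which includes Poisson, geometric, exponential and Rayleigh weights. Over all $\epsilon$-edge private functions of the degree sequence, the minimax mean squared error per vertex has order
$$n^{-1}+\min\{e^{-\epsilon/3},(ne^{-\epsilon})^{2/3}\}.$$
Root-$n$ estimation of individual parameters is possible exactly when $\epsilon-\log n\to\infty$, and uniform consistency exactly when $\epsilon-2\log n\to\infty$. For fixed $\epsilon\le4\log(1+\sqrt2)$ we find the exact limit of the risk. In the four models above, a curator who sees the edges attains the rate $n^{-1}$ already at $\epsilon=n^{-1/2}$, although the degree sequence is sufficient in three of them.

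**AMS 2000 subject classifications:** Primary 62C20; secondary 62F12.

**Keywords and phrases:** Consistency, Degree, Differential privacy, Minimax risk, Weighted network.

## 1. INTRODUCTION

Records of calls, messages and payments form weighted networks, in which the weight of a tie is often as sensitive as its existence. Differential privacy [Dwork et al. (2006)] gives a standard for publishing such data. Its edge version [Hay et al. (2009)] requires that changing one edge has little effect on the law of the output. In many network models the degree sequence is a sufficient statistic, so it is the usual object to privatize.

Karwa and Slavković (2016) released the degrees of a binary network with discrete Laplace noise and obtained a consistent, asymptotically normal estimator in the $\beta$-model. Fan, Zhang and Yan (2020) treated finitely many weight levels, and Yan (2021) treated directed networks. Mandal and Nandy (2026) found minimax rates, up to logarithmic factors, for private estimation from the degrees of binary graphs and hypergraphs. For graphs and a trusted curator their rate is $n^{-1}+(n\epsilon)^{-2}$. In all of this work the weights are bounded.

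Luo and Qin (2022) extended the analysis of noisy degrees to the class of models of Yan, Qin and Wang (2016), including Poisson, geometric, exponential and Rayleigh weights. They calibrate the noise to sensitivity 2, which accounts for a change of one unit in a weight. If a weight may be replaced by any other, the sensitivity is infinite and no Laplace scale gives edge privacy. For continuous weights, integer-valued noise also leaves the fractional part of every degree visible. The familiar remedy for an unbounded sufficient statistic is to truncate the individual records [e.g., Bernstein and Sheldon (2018)], but this requires the records. We therefore ask: *when the weights are unbounded, what can be learned from a private function of the degree sequence itself?* To our knowledge, neither a lower bound nor an optimal mechanism has been given for this problem.

We answer the question for vertex parameters in a fixed interval, under conditions (C1)–(C3) below. First, we find the minimax rate for every $\epsilon$ and every $\ell_p$ loss with $1\le p<\infty$. The rate changes form at $\epsilon=2\log n$. Below this point, independent noise at the vertices is rate optimal. Above it, the rate is attained by noise that moves pairs of degrees together. Second, we give necessary and sufficient conditions on $\epsilon$ for consistency, root-$n$ estimation and uniform consistency. These results hold for $(\epsilon,\delta)$-privacy with any $\delta\le1/2$. Finally, for pure privacy and fixed $\epsilon\le4\log(1+\sqrt2)\approx3.53$, we compute the limit of the minimax mean squared error. At $\epsilon=2$ it is about 79% of the risk of an estimator that ignores the data.

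Several ingredients have precedents. Geng and Viswanath (2016) found the order $e^{-2\epsilon/3}$ for a single real query with large $\epsilon$, and our first regime is this order with budget $\epsilon/2$ per vertex. Our mechanisms build on geometric noise [Ghosh, Roughgarden and Sundararajan (2012)] and on binary randomization of a bounded variable [Duchi, Jordan and Wainwright (2018)]. The lower bounds refine the packing method [Hardt and Talwar (2010)] and use the extraction of a Bernoulli part from a sum [McDonald (1979)]. The main step is to show that changing the parameters of two vertices can be imitated, at the level of degrees, by changing one edge.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 applies them to four models, and Section 5 is a discussion. The proofs are in the Appendix.

## 2. PRIVATE ESTIMATION FROM THE DEGREE SEQUENCE

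A network is an array $A=(a_{ij})_{1\le i<j\le n}$ with entries in $\mathbb W$, and $a_{ji}=a_{ij}$. Here $\mathbb W=\{0,1,2,\dots\}$ (the *discrete case*) or $\mathbb W=[0,\infty)$ (the *continuous case*). The degrees are $d_i=\sum_{j\ne i}a_{ij}$.

Let $(P_\theta)$ be a known measurable family of laws on $\mathbb W$, with means $\mu(\theta)$. Under $\mathbb P_\alpha$ the weights are independent and $a_{ij}\sim P_{\alpha_i+\alpha_j}$. The parameter space is $\Theta=[b_0,b_1]^n$, where $b_0<b_1$ are fixed.

### 2.1 Differential privacy

**Definition 2.1.** A mechanism $Q(\cdot\mid A)$ is *$(\epsilon,\delta)$-edge private* if
$$Q(S\mid A)\le e^\epsilon Q(S\mid A')+\delta$$
for all events $S$ and all networks $A,A'$ that differ in the weight of one edge. It is *degree-based* if it depends on $A$ only through $d$. We write $\mathcal D_n(\epsilon,\delta)$ for the class of degree-based, $(\epsilon,\delta)$-edge private estimators with values in $\Theta$.

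The curator thus knows the exact degrees and may process them jointly in any way. Let $e_i$ be the unit vectors and put $\mathbf 1_{ij}=e_i+e_j$. If $d$ is a degree sequence and $t\in\mathbb W$, adding $t$ to one edge produces the degree sequence $d+t\mathbf 1_{ij}$. Hence every member of $\mathcal D_n(\epsilon,\delta)$ satisfies
$$Q(S\mid d)\le e^\epsilon Q(S\mid d+t\mathbf 1_{ij})+\delta, \tag{2.1}$$
and the same inequality with the two sequences exchanged.

### 2.2 Estimation

Suppose here that $\mu$ is smooth and $\mu'>0$. Put
$$x=\frac d{n-1},\qquad F_i(\alpha)=\frac1{n-1}\sum_{j\ne i}\mu(\alpha_i+\alpha_j).$$
For $n\ge3$, $F$ is the gradient of a strictly convex function $\Psi$ on $\Theta$. Let $\bar\alpha(y)$ minimize $\Psi(\alpha)-y^\top\alpha$ over $\Theta$. Then $\bar\alpha=\bar\alpha(x)$ is the non-private moment estimator: it solves $F(\alpha)=x$ whenever there is a solution in $\Theta$.

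The private estimator uses a bin width $h\in(0,1]$ and budgets $\epsilon_0\in(0,1]$ and $\epsilon_1>0$.

*Step 1: release the curve relating a parameter to its degree.* Define
$$G(u)=\frac1{n-1}\sum_{j=1}^n\mu(u+\bar\alpha_j),\qquad u\in[b_0,b_1].$$
By Lemma 2, one edge changes $G$ by at most $C_1/n$ in the supremum norm. Let $m=\lceil n^{1/3}\rceil$. Release $G$ at $m+1$ equally spaced points, including both endpoints, with independent Laplace noise of scale $C_1(m+1)/(n\epsilon_0)$. Let $\tilde G$ be the linear interpolant, and let $\Gamma(y)$ be the smallest minimizer of $|\tilde G(u)-y|$ over $[b_0,b_1]$.

*Step 2: release the degrees on a circle.* Put
$$K=\left\lceil\frac{\mu(2b_1)-\mu(2b_0)+4}{h}\right\rceil,\qquad q_k=\lfloor x_k/h\rfloor \bmod K.$$
Use one of the following lists of vectors in $\mathbb Z_K^n$, with the stated value of $\rho$:
$$\mathcal S_1=(ue_k:\ u\in\mathbb Z_K,\ 1\le k\le n),\qquad \rho=e^{-\epsilon_1/2};$$
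$$\mathcal S_2=(ue_i+ve_j:\ i<j,\ u,v\in\mathbb Z_K,\ u-v\in\{-1,0,1\}),\qquad \rho=e^{-\epsilon_1}.$$
Release $q+Z$, where $Z=\sum_sN_s\,s$, the sum runs over the list, and the $N_s$ are independent with $\mathbb P(N_s=l)=(1-\rho)\rho^l$ for $l\ge0$.

*Step 3: decode.* Among the $K$ consecutive integers starting at $\lfloor(\mu(2b_0)-1)/h\rfloor$, take the one congruent to $q_k+Z_k$. Multiply it by $h$ to obtain $y_k$, and set $\hat\alpha_k=\Gamma(y_k)$.

## 3. ASYMPTOTIC RESULTS

### 3.1 Notation

The constants $c,C>0$ may change from line to line. They depend only on the family $(P_\theta)$, on $b_0,b_1$, and on the exponent $p$ where one appears, unless stated otherwise. Define
$$\kappa=\min\{e^{-\epsilon/2},\,ne^{-\epsilon}\},\qquad \mathcal R_{n,p}(\epsilon,\delta)=\inf_{\hat\alpha\in\mathcal D_n(\epsilon,\delta)}\ \sup_{\alpha\in\Theta}\ \frac1n\mathbb E_\alpha\|\hat\alpha-\alpha\|_p^p .$$
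For a given estimator, let $M(r)=\#\{k:|\hat\alpha_k-\alpha_k|>r\}$. The symbols $o_p$ and $O_p$ are uniform over $\alpha\in\Theta$ and over the vertex $k$, when one appears.

### 3.2 Main results

We impose the following conditions for $\theta\in[2b_0,2b_1]$.

**(C1)** $\mu$ is twice continuously differentiable and $\mu'$ does not vanish.

**(C2)** $\sup_\theta\int e^{ca}\,P_\theta(da)<\infty$ for some $c>0$.

**(C3)** In the discrete case, two fixed consecutive integers each have probability at least $c>0$ under every $P_\theta$. In the continuous case, every $P_\theta$ has a density that is at least $c>0$ on a fixed interval.

Replacing $\alpha$ by $-\alpha$ if necessary, we assume $\mu'>0$. The first two results show that accuracy at most vertices must be paid for with gross errors at a few, and they determine the exchange rate.

**Proposition 1.** *Assume (C1)–(C2), $n\ge4$ and $\epsilon\ge2$. Take $\epsilon_0=1$ and $\epsilon_1=\epsilon-1$. Use $\mathcal S_1$ if $\epsilon\le2\log n$, and $\mathcal S_2$ otherwise. Then $\hat\alpha\in\mathcal D_n(\epsilon,0)$. There are a random set $\mathcal C$ and a random variable $R$ such that, for all $\alpha\in\Theta$, all $k$ and all $p\ge1$,*
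$$\mathbb P_\alpha(k\in\mathcal C)\le C\kappa/h+2e^{-cn},\qquad (\mathbb E_\alpha R^p)^{1/p}\le Cn^{-2/3}\log n,$$
*and $|\hat\alpha_k-\bar\alpha_k|\le C(h+R)$ whenever $k\notin\mathcal C$.*

**Proposition 2.** *Assume (C1)–(C3), and draw $\alpha$ uniformly from $\Theta$. There are constants $c,r_0,n_0>0$ such that, for all $n\ge n_0$, $\epsilon>0$, $0<r\le r_0$ and $\hat\alpha\in\mathcal D_n(\epsilon,1/2)$, at least one of the following holds:*

*(a) $\mathbb EM(r)\ge cn$;*

*(b) $\mathbb EM(r_0)\ge cn\kappa/r$ and $\mathbb P(M(r_0)\ge1)\ge c\min\{1,n\kappa/r\}$.*

**Theorem 1 (Minimax rate).** *Assume (C1)–(C3) and fix $1\le p<\infty$. For all sufficiently large $n$, uniformly in $\epsilon>0$ and $0\le\delta\le1/2$,*
$$\mathcal R_{n,p}(\epsilon,\delta)\asymp n^{-p/2}+\kappa^{p/(p+1)}.$$

**Remark 1.** For squared error the privacy term is $e^{-\epsilon/3}$ when $\epsilon\le2\log n$, and $(ne^{-\epsilon})^{2/3}$ afterwards. The rate $n^{-1}$ is therefore attainable if and only if $\epsilon\ge\frac52\log n-O(1)$. The bound given by the list $\mathcal S_1$ alone reaches this rate only at $3\log n$.

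**Theorem 2 (Thresholds).** *Assume (C1)–(C3), fix $0\le\delta\le1/2$, and let $\epsilon=\epsilon_n$. For each row below, there are estimators in $\mathcal D_n(\epsilon_n,\delta)$ with the stated property if and only if the stated condition holds.*

| | Property | Condition |
|---|---|---|
| (i) | $\hat\alpha_k-\alpha_k=o_p(1)$ | $\epsilon_n\to\infty$ |
| (ii) | $\hat\alpha_k-\alpha_k=O_p(n^{-1/2})$ | $\epsilon_n-\log n\to\infty$ |
| (iii) | $\lVert\hat\alpha-\alpha\rVert_\infty=o_p(1)$ | $\epsilon_n-2\log n\to\infty$ |
| (iv) | $\lVert\hat\alpha-\alpha\rVert_\infty=O_p(\sqrt{\log n/n})$ | $\epsilon_n-\frac52\log n+\frac12\log\log n\to\infty$ |

*Under the condition in (ii), one can arrange that $\hat\alpha_k-\bar\alpha_k=o_p(n^{-1/2})$.*

**Remark 2.** Under the condition in (ii), any fixed set of coordinates of $\sqrt n(\hat\alpha-\alpha)$ inherits the limit law of the non-private moment estimator. Asymptotic normality of that estimator is studied by Yan, Qin and Wang (2016). Thus root-$n$ inference for individual vertices requires a smaller budget than uniform consistency does.

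**Theorem 3 (Exact risk).** *Assume (C1)–(C3) and fix $\epsilon>0$. Then*
$$\liminf_{n\to\infty}\mathcal R_{n,2}(\epsilon,0)\ge\frac{(b_1-b_0)^2}{4\cosh^2(\epsilon/4)}.$$
*If $\epsilon\le4\log(1+\sqrt2)$, the limit exists and equality holds.*

**Remark 3.** The constant does not depend on the edge law. Estimating every parameter by the midpoint has maximum risk $(b_1-b_0)^2/4$. Luo and Qin (2022) simulate with $\epsilon=2$ and $\epsilon=n^{-1/4}\log n$. For $\epsilon=2$, the best member of $\mathcal D_n(\epsilon,0)$ improves on the midpoint by the limiting factor $\cosh^{-2}(1/2)\approx0.786$. For $\epsilon=n^{-1/4}\log n$, monotonicity in $\epsilon$ shows that there is no asymptotic improvement.

## 4. APPLICATIONS

We check the conditions in the four unbounded models of Luo and Qin (2022). For the comparison in Section 4.5 we also record $\nu(\theta)=P_\theta([1,\infty))$.

### 4.1 Exponential weights

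Let $P_\theta$ have density $\theta e^{-\theta a}$, and take $b_0>0$. Then $\mu(\theta)=1/\theta$ and $\nu(\theta)=e^{-\theta}$. Condition (C2) holds with $c=b_0$, and (C3) holds on $[0,1]$.

### 4.2 Poisson weights

Let $P_\theta$ be Poisson with mean $\mu(\theta)=e^\theta$, and take any $b_0<b_1$. Then $\nu(\theta)=1-\exp(-e^\theta)$. All exponential moments are uniformly bounded, and (C3) holds with the integers 0 and 1.

### 4.3 Geometric weights

Let $P_\theta(a)=(1-e^{-\theta})e^{-\theta a}$, and take $b_0>0$. Then $\mu(\theta)=(e^\theta-1)^{-1}$ and $\nu(\theta)=e^{-\theta}$. Condition (C2) holds with $c=b_0$, and (C3) holds with 0 and 1.

### 4.4 Rayleigh weights

Let $P_\theta$ have density $ae^{-\theta}\exp(-a^2e^{-\theta}/2)$, and take any $b_0<b_1$. Then $\mu(\theta)=\sqrt{\pi/2}\,e^{\theta/2}$ and $\nu(\theta)=\exp(-e^{-\theta}/2)$. The tails are uniformly sub-Gaussian, and (C3) holds on $[1,2]$.

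### 4.5 Comparison with access to the edges

Theorems 1–3 apply to all four models. Suppose instead that the curator sees $A$. The curator can then add Laplace noise of scale $2/\epsilon$ to the degrees of the binary network $1\{a_{ij}\ge1\}$, which is $(\epsilon,0)$-edge private. This is the standard mechanism for binary networks.

In each model $\nu'$ does not vanish. Lemma 1 below, applied with $\nu$ in place of $\mu$, shows that the resulting moment estimator has mean squared error at most $C(n^{-1}+(n\epsilon)^{-2})$. We obtain the following.

**Corollary 4.** *In each model of Sections 4.1–4.4, an edge private estimator attains mean squared error $O(n^{-1})$ with $\epsilon=n^{-1/2}$ and $\delta=0$. A degree-based estimator with $\delta\le1/2$ can attain this rate if and only if $\epsilon\ge\frac52\log n-O(1)$.*

In the first three models $d$ is sufficient [see Hillar and Wibisono (2013) for the exponential and geometric cases]. Reducing the data to $d$ loses no statistical information, but it makes consistent private estimation impossible for bounded $\epsilon$.

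## 5. DISCUSSION

The obstruction comes from edges with weights of order $n$. The models almost never produce such edges, but a curator who holds only the degrees cannot tell that they are absent, and must protect them. In practice, weights should therefore be truncated before they are summed. Our lower bounds do not apply if the weights have a small bound known in advance, or if privacy is required only against changes of one unit, as in Sealfon (2016).

We have kept the parameter interval fixed, and have not studied how the thresholds change when it grows with $n$. The exact risk for fixed $\epsilon>4\log(1+\sqrt2)$, and for fixed $\delta>0$, also remains open.

## 6. APPENDIX

### 6.1 Preliminaries

#### 6.1.1 Stability of the moment estimator

The minimizer $\bar\alpha(y)$ is characterized by
$$F_k(\bar\alpha(y))\ge y_k\ \text{ if }\bar\alpha_k(y)<b_1,\qquad F_k(\bar\alpha(y))\le y_k\ \text{ if }\bar\alpha_k(y)>b_0. \tag{6.1}$$

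**Lemma 1.** *Assume (C1) and $n\ge4$. Let $\Delta=y'-y$ and $w=\bar\alpha(y')-\bar\alpha(y)$. Then*
$$\|w\|_1\le C\|\Delta\|_1,\qquad |w_k|\le C\big(|\Delta_k|+\|\Delta\|_1/n\big).$$

*Proof.* Let $0<\mu_-\le\mu'\le\mu_+$. By (6.1) and the mean value theorem, there are symmetric $c_{ij}\in[\mu_-,\mu_+]$ with
$$\operatorname{sgn}(w_i)\sum_{j\ne i}c_{ij}(w_i+w_j)\le(n-1)|\Delta_i|. \tag{6.2}$$
Summing over $i$ gives
$$\sum_{i<j}c_{ij}(\operatorname{sgn}w_i+\operatorname{sgn}w_j)(w_i+w_j)\le(n-1)\|\Delta\|_1,$$
and every term on the left is nonnegative. By symmetry, suppose that at least $n/2$ coordinates of $w$ are nonnegative. The pairs of such coordinates contribute at least $\mu_-(n/2-1)\|w^+\|_1$. Hence $\|w^+\|_1\le C\|\Delta\|_1$.

For $w_i<0$, (6.2) gives $\mu_-|w_i|\le|\Delta_i|+\mu_+\|w^+\|_1/(n-1)$. Summing proves the first claim. For every $k$, (6.2) gives $\mu_-|w_k|\le|\Delta_k|+\mu_+\|w\|_1/(n-1)$, which proves the second. □

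Since $\bar\alpha(F(\alpha))=\alpha$, Lemma 1, (C2) and Bernstein's inequality give
$$\mathbb E_\alpha|\bar\alpha_k-\alpha_k|^p\le Cn^{-p/2},\qquad \|\bar\alpha-\alpha\|_\infty=O_p(\sqrt{\log n/n}). \tag{6.3}$$

**Lemma 2.** *Assume (C1) and $n\ge4$. Changing one edge changes $G$ by at most $C_1/n$ in the supremum norm, so Step 1 is $(\epsilon_0,0)$-edge private. The variable $R=\|\tilde G-G\|_\infty+1/n$ satisfies $(\mathbb ER^p)^{1/p}\le Cn^{-2/3}\log n/\epsilon_0$. Moreover, for all $k$ and $y$,*
$$|\Gamma(y)-\bar\alpha_k|\le C(|y-x_k|+R). \tag{6.4}$$

*Proof.* Every $F_k$ takes values in $[\mu(2b_0),\mu(2b_1)]$. By (6.1), projecting the coordinates of $x$ onto this interval does not change $\bar\alpha$. One edge changes the projected vector by at most $C$ in $\ell_1$. Lemma 1 then bounds the change in $\bar\alpha$ by $C$ in $\ell_1$, and hence the change in $G$ by $C_1/n$.

The interpolation error is $O(m^{-2})$. The largest of the $m+1$ noise variables has $L^p$ norm $O(m\log n/(n\epsilon_0))$. This proves the bound on $R$.

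Put $\beta=|F_k(\bar\alpha)-x_k|$. We have $G(\bar\alpha_k)=F_k(\bar\alpha)+O(1/n)$ and $G'\ge\mu_-$. The signs in (6.1) therefore give, for every $u\in[b_0,b_1]$,
$$|G(u)-x_k|\ge\mu_-|u-\bar\alpha_k|+\beta-C/n.$$
For $u=\Gamma(y)$, comparison with the point $\bar\alpha_k$ gives
$$|G(u)-x_k|\le\beta+C/n+2|y-x_k|+2\|\tilde G-G\|_\infty.$$
These two inequalities imply (6.4). □

#### 6.1.2 Imitating two vertices by one edge

**Lemma 3.** *Assume (C1)–(C3).*

*(i) For all $\Lambda,\eta>0$ there are $C,n_0$, depending also on $\Lambda$ and $\eta$, with the following property for $n\ge n_0$. Suppose that $\alpha,\alpha'\in\Theta$ agree outside $\{i,j\}$, that $t\in\mathbb W$, and that*
$$|\mathbb E_{\alpha'}d_k-\mathbb E_\alpha d_k-t|\le\Lambda\sqrt n,\qquad k=i,j. \tag{6.5}$$
*Then there is a measurable $\chi:\mathbb R^n\to[0,1]$ with $\mathbb E_\alpha\chi(d)\ge1-\eta$ such that, for all measurable $f\ge0$,*
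$$\mathbb E_\alpha[\chi(d)f(d+t\mathbf 1_{ij})]\le C\,\mathbb E_{\alpha'}f(d).$$

*(ii) In the continuous case, let $\xi$ be independent of the network, with $\|\xi\|_\infty\le\sigma_n\to0$. Then the total variation distance between the laws of $d+\xi$ and $d$ tends to zero, uniformly in $\alpha$.*

*Proof. Step 1: disjoint walks.* Let $\mathcal G$ consist of the $2n-1$ vectors $2e_k$ and $e_k+e_{k+1}$. A *walk of type* $e_k+e_l$ consists of three edges $ku,uv,vl$, where $u\ne v$ and $u,v\notin\{k,l\}$. Adding $(\zeta,-\zeta,\zeta)$ to their weights adds $\zeta(e_k+e_l)$ to the degrees.

We choose $n_1=\lfloor n/1000\rfloor$ walks of each type in $\mathcal G$, all edge-disjoint. Do this greedily. Call a vertex busy if it lies on at least $n/10$ used edges, and never take a busy vertex as $u$ or $v$. There are at most $120n_1$ busy vertices. For large $n$, every vertex lies on at most $n/10+2+4n_1\le n/8$ used edges. Each choice of $u$ or $v$ thus excludes at most $0.12n+n/4+3<n$ vertices, so the construction can be completed.

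*Step 2: a binomial component.* We define a reference law for the three weights of a walk. It is the law of
$$(\beta_1+\zeta,\ \beta_2-\zeta,\ \beta_3+\zeta),\qquad \zeta=\gamma(\omega+\upsilon),$$
where all components are independent and $\omega$ is Bernoulli$(1/2)$.

- In the discrete case, let $a_0,a_0+1$ be the integers in (C3). Take $\gamma=1$, $\upsilon=0$ and $\beta=(a_0,a_0+1,a_0)$.
- In the continuous case, write the interval in (C3) as $[a_0,a_0+3\gamma]$. Take $\upsilon$ uniform on $[0,1)$, take $\beta_1,\beta_3$ uniform on $[a_0,a_0+\gamma]$, and take $\beta_2$ uniform on $[a_0+2\gamma,a_0+3\gamma]$.

By (C3), the law of the three weights dominates $p_0$ times the reference law, for a constant $p_0\in(0,1)$ independent of $\alpha$. We may therefore generate the network as follows. Declare each walk *free* independently with probability $p_0$. Draw free walks from the reference law, other walks from the residual law, and edges outside the walks from their own laws.

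Let $N_g$ be the number of free walks of type $g$. With probability $1-o(1)$, all $N_g\ge p_0n_1/2$. Condition on such a choice of free walks. Let $V_g\sim\mathrm{Bin}(N_g,1/2)$ be the sum of their variables $\omega$, and let $\upsilon_g$ be the variable $\upsilon$ of the first one. Then
$$d=D+\gamma\sum_{g\in\mathcal G}(V_g+\upsilon_g)\,g, \tag{6.6}$$
where $D$, the $V_g$ and the $\upsilon_g$ are independent.

*Step 3: shifting the binomials.* Let $\pi$ be the mass function of $V=(V_g)$, and let $z$ be an integer vector with $\|z\|_2=O(\sqrt n)$. Write $\varphi_g(v)=\log\binom{N_g}{v}$, extended to real $v$ by the gamma function. Its derivative is odd about $N_g/2$, and $|\varphi_g''|\le C/n$ on $[N_g/8,7N_g/8]$.

With probability $1-o(1)$, all $|V_g-N_g/2|\le N_g/4$. On this event Taylor's formula gives
$$\log\frac{\pi(V+z)}{\pi(V)}\ge\sum_gz_g\varphi_g'(V_g)\,1\{|V_g-N_g/2|\le N_g/4\}-\frac{C\|z\|_2^2}{n}. \tag{6.7}$$
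The sum has mean zero and variance at most $C\|z\|_2^2/n$. Hence, for any $\eta'>0$, there is a constant $C'$ such that the event $\Omega=\{\pi(V)\le C'\pi(V+z)\}$ has probability at least $1-\eta'$ for large $n$. For every $v$,
$$\mathbb P(\Omega,\ V+z=v)\le C'\pi(v). \tag{6.8}$$
If $\|z\|_2=o(\sqrt n)$, we can take $C'\to1$ and $\eta'\to0$.

*Step 4: proof of (i).* Generate networks under $\alpha$ and $\alpha'$ together, with degree sequences $d$ and $d'$. Use the same free walks with the same values. Also use the same values on every other walk or single edge that contains no edge at $i$ or $j$. Draw the remaining values independently. Then (6.6) holds for $d$ and $d'$ with the same $V,\upsilon$ and with remainders $D,D'$. Put
$$w=t\mathbf 1_{ij}-(d'-d)=t\mathbf 1_{ij}-(D'-D).$$
Given the choice of free walks, $(w,D')$ is independent of $(V,\upsilon)$.

The vector $d'-d$ is a sum of at most $2n$ independent contributions, one for each walk or single edge containing an edge at $i$ or $j$. By (C2), each has bounded second moment. The mean of $d'_k-d_k$ is bounded for $k\notin\{i,j\}$. Together with (6.5), this gives $\mathbb E\|w\|_2^2\le C(1+\Lambda^2)n$.

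We now write $w=\gamma\sum_gz_g\,g$, with $z$ a function of $w$ and $\|z\|_2^2\le C(\|w\|_2^2+n)$. In the continuous case, use only the vectors $2e_k$. In the discrete case, $w$ is an integer vector with even sum. Give $e_k+e_{k+1}$ the coefficient $(w_1+\dots+w_k)\bmod2$. The remainder has even entries, so it is an integer combination of the $2e_k$.

Write $\upsilon+z=\tilde z+\tilde\upsilon$, with $\tilde z$ the integer part and $\tilde\upsilon$ the fractional part. Given $(w,D')$, the vector $\tilde\upsilon$ has the same law as $\upsilon$, and $V$ is independent of $(\tilde z,\tilde\upsilon)$. Moreover,
$$d+t\mathbf 1_{ij}=d'+w=D'+\gamma\sum_g(V_g+\tilde z_g+\tilde\upsilon_g)\,g .$$
By Markov's inequality, $\|\tilde z\|_2\le C''\sqrt n$ outside an event of probability $\eta/3$. Apply (6.8) with $\eta'=\eta/3$, conditionally on the free walks, $w$, $D'$ and $\tilde\upsilon$. We obtain an event $\Omega$ of probability at least $1-\eta$ such that
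$$\mathbb E[1_\Omega f(d+t\mathbf 1_{ij})]\le C\,\mathbb Ef(d')$$
for all $f\ge0$. Take $\chi(d)=\mathbb P(\Omega\mid d)$.

*Step 5: proof of (ii).* Repeat Step 4 with $\alpha'=\alpha$, $d'=d$ and $w=\xi$. For large $n$ all $|z_g|<1$. Then $|\tilde z_g|$ equals 1 with conditional probability $|z_g|$, and is 0 otherwise. Hence $\mathbb E\|\tilde z\|_2^2\le Cn\sigma_n=o(n)$. By the last sentence of Step 3, a part of the law of $d+\xi$ of mass $1-o(1)$ is dominated by $1+o(1)$ times the law of $d$. This proves (ii). □

Combining Lemma 3(i) with (2.1) gives the inequality that we use below. Under (6.5), for $\hat\alpha\in\mathcal D_n(\epsilon,\delta)$ and every event $S$,
$$\mathbb P_{\alpha'}(\hat\alpha\in S)\ge C^{-1}e^{-\epsilon}\big(\mathbb P_\alpha(\hat\alpha\in S)-\delta-\eta\big). \tag{6.9}$$
When $t=0$, (2.1) is not needed, and (6.9) holds with $\epsilon$ and $\delta$ replaced by zero.

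### 6.2 Proofs of the propositions

**Proof of Proposition 1.** Increasing $N_s$ by one is an injective map on the array of geometric variables, and it multiplies probabilities by $\rho$. Hence
$$\mathbb P(Z=z+s)\ge\rho\,\mathbb P(Z=z)$$
for every $z$ and every $s$ in the list.

Changing $a_{ij}$ moves $x_i$ and $x_j$ by the same amount. The changes in $\lfloor x_i/h\rfloor$ and $\lfloor x_j/h\rfloor$ therefore differ by at most one. So $q$ changes by a member of $\mathcal S_2$, which is also a sum of two members of $\mathcal S_1$. Both lists are closed under negation. Step 2 is thus $(\epsilon_1,0)$-edge private with either list. By Lemma 2 and composition, $\hat\alpha\in\mathcal D_n(\epsilon,0)$.

Let $\mathcal C$ contain the vertices $k$ with $Z_k\ne0$ or $|x_k-F_k(\alpha)|>1$. The second event has probability at most $2e^{-cn}$ by Bernstein's inequality. The first has probability at most $Ke^{-\epsilon_1/2}$ for $\mathcal S_1$, and at most $3Kne^{-\epsilon_1}$ for $\mathcal S_2$. With our choice of list, this is at most $C\kappa/h$.

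For $k\notin\mathcal C$, the integer $\lfloor x_k/h\rfloor$ lies in the decoding window, so $|y_k-x_k|\le h$. Lemma 2 completes the proof. □

**Proof of Proposition 2.** *Step 1: bins for the errors.* Let $g(u)$ be the prior mean of $\mu(u+\alpha_1)$. Its derivative lies in $[\mu_-,\mu_+]$. Put $v_k=g(\alpha_k)$ and $\hat v_k=g(\hat\alpha_k)$. The $v_k$ are independent and identically distributed on an interval of length $2\ell$, with density bounded above and away from zero. Let $I$ be the lower half of this interval, and let $p_I=\mathbb P(v_1\in I)>0$.

Set $r_0=\ell/(12\mu_+)$ and $r'=\mu_+r$. Call $s$ a *shift* if it is a multiple of $3r'$ in $[\ell/2,\ell]$. The number $J$ of shifts satisfies $J\ge\ell/(12r')\ge c/r$. Define
$$B_s=\{k:|v_k-\hat v_k-s|\le r'\},\qquad T=\sum_s|B_s|.$$
These sets are disjoint. Their members satisfy $|v_k-\hat v_k|>\ell/3$, so $T\le M(r_0)$.

Assume that $\mathbb EM(r)<p_I^2n/40$, since otherwise (a) holds. Put $\lambda=ne^{-\epsilon/2}$. We claim that, for every integer $T_0\ge0$,
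$$\mathbb P(T\le T_0)\ge\tfrac34\quad\Longrightarrow\quad J\lambda^2\le C_2\,(T_0/J+1)(T_0+2)\,\mathbb P(T\ge1). \tag{6.10}$$

*Step 2: moving one pair.* Fix $i<j$ and a shift $s$. When $v_i,v_j\in I$, let $\alpha'$ be obtained by increasing both $v_i$ and $v_j$ by $s$. Take $t=\lfloor(n-1)s\rfloor$.

Given $\alpha_i$ and $\alpha_j$, the difference $\mathbb E_{\alpha'}d_i-\mathbb E_\alpha d_i$ equals $O(1)$ plus a sum of $n-2$ independent bounded variables, each with prior mean $s$. The same holds at $j$. By Chebyshev's inequality, (6.5) holds with a constant $\Lambda$ and with conditional prior probability at least $0.99$. Let $H$ be the set of $\alpha$ for which $v_i,v_j\in I$ and (6.5) holds.

Put $k_0=20T_0/J$, and consider the event
$$E_{ijs}=\{|\hat v_i-v_i|\le r',\ |\hat v_j-v_j|\le r',\ T\le T_0,\ |B_s|\le k_0\}.$$
If $(\alpha,\hat\alpha)\in E_{ijs}$, then $(\alpha',\hat\alpha)$ belongs to
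$$E'_{ijs}=\{i,j\in B_s,\ T\le T_0+2,\ |B_s|\le k_0+2\}.$$
Apply (6.9) with $\delta=1/2$ and $\eta=0.01$, and integrate over $\alpha\in H$. The map $\alpha\mapsto\alpha'$ translates two coordinates of $v$, so it changes the prior density by a bounded factor. Therefore
$$Ce^\epsilon\,\mathbb P(E'_{ijs})\ge\mathbb E\big[1_H(1_{E_{ijs}}-0.51)\big]\ge\mathbb P(v_i,v_j\in I,\ E_{ijs})-0.52\,p_I^2. \tag{6.11}$$

*Step 3: counting pairs.* Average (6.11) over all pairs and shifts. On $\{T\le T_0\}$, at least 95% of the shifts satisfy $|B_s|\le k_0$. The fraction of pairs with $v_i,v_j\in I$ converges to $p_I^2$ in mean. The average probability that one of the first two requirements in $E_{ijs}$ fails is at most $2\mathbb EM(r)/n<p_I^2/20$. If $\mathbb P(T\le T_0)\ge3/4$, the average of the right side of (6.11) is thus at least
$$p_I^2(0.95\times0.75-0.05-0.52)-o(1)\ge p_I^2/10.$$
The $o(1)$ term depends only on the prior. On the other hand,
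$$\sum_s\sum_{i<j}1_{E'_{ijs}}\le(k_0+1)\,T\,1\{T\le T_0+2\}\le(k_0+1)(T_0+2)\,1\{T\ge1\}.$$
This proves (6.10).

*Step 4: conclusion.* Put $\tau=\min\{\lambda,\lambda^2\}=n\kappa$. Taking $T_0=0$ in (6.10) gives
$$\mathbb P(T\ge1)\ge c\min\{1,J\lambda^2\}\ge c\min\{1,J\tau\}.$$
This is the second assertion in (b).

Choose $c_1\in(0,1]$ with $6C_2c_1<1$. If $c_1J\tau<1$, the last display gives $\mathbb ET\ge cJ\tau$. Otherwise take $T_0=\lfloor c_1J\tau\rfloor$. Since $(\tau+1)\tau\le2\lambda^2$,
$$C_2(T_0/J+1)(T_0+2)\le3C_2c_1J(\tau+1)\tau<J\lambda^2.$$
By (6.10), $\mathbb P(T>T_0)>1/4$, so $\mathbb ET\ge c_1J\tau/4$. In both cases $\mathbb EM(r_0)\ge cn\kappa/r$. □

### 6.3 Proofs of the theorems

**Proof of Theorem 1.** If $\epsilon<2$, then $\kappa$ is bounded away from zero and the upper bound is trivial. Otherwise Proposition 1 and (6.3) bound the risk by $C(n^{-p/2}+h^p+\kappa/h)$. Take $h=\kappa^{1/(p+1)}$.

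For the lower bound, use the uniform prior. Proposition 2 with $r=r_0\kappa^{1/(p+1)}$ bounds the Bayes risk below by
$$c\min\{r^p,\ r_0^p\kappa/r\}\ge c\kappa^{p/(p+1)}.$$

For the other term, let $\alpha'=\alpha+n^{-1/2}e_i$ whenever this belongs to $\Theta$. Condition (6.5) holds with $t=0$ and any $j\ne i$. Apply (6.9) with $\eta=1/4$ to the event $|\hat\alpha_i-\alpha_i|<n^{-1/2}/2$. It follows that the probabilities of an error of at least $n^{-1/2}/2$ at vertex $i$, under $\alpha$ and under $\alpha'$, have sum at least $c$. Integrating over $\alpha$ and averaging over $i$ gives the bound $cn^{-p/2}$. □

**Proof of Theorem 2.** Put $r_n=\sqrt{\log n/n}$. The four conditions are respectively equivalent to
$$\kappa\to0,\qquad\sqrt n\,\kappa\to0,\qquad n\kappa\to0,\qquad n\kappa/r_n\to0.$$

For sufficiency, apply Proposition 1 and (6.3), with $h$ respectively equal to
$$\kappa^{1/2},\qquad(\kappa/\sqrt n)^{1/2},\qquad(n\kappa)^{1/2},\qquad r_n.$$
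In the first two cases $\mathbb P_\alpha(k\in\mathcal C)\to0$. In the last two cases $\mathbb P_\alpha(\mathcal C\ne\emptyset)\to0$. In the second case $h+R=o_p(n^{-1/2})$, which also proves the final assertion.

Necessity in (i) follows from Theorem 1, because the loss is bounded. In (ii), tightness lets us choose a constant $L$ such that alternative (a) of Proposition 2 fails with $r=L/\sqrt n$ for all large $n$. Tightness also gives $\mathbb EM(r_0)/n\to0$. Alternative (b) then forces $\sqrt n\,\kappa\to0$.

In (iii) and (iv) we have $\mathbb P(M(r_0)\ge1)\to0$. Alternative (a) fails with $r=r_0$ in (iii), and with $r=Lr_n$ for a large constant $L$ in (iv). The second assertion in (b) then forces $n\kappa\to0$ and $n\kappa/r_n\to0$, respectively. □

**Proof of Theorem 3.** Map $[b_0,b_1]$ affinely and increasingly onto $[-1,1]$, and write $s_k,\hat s_k$ for the images of $\alpha_k,\hat\alpha_k$. In these units the claimed constant is $1-\tanh^2(\epsilon/4)$. Constants in this proof may depend on $\epsilon$.

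*Upper bound.* Run Step 1 with $\epsilon_0=n^{-1/3}$, and let $z_k\in[-1,1]$ be the image of $\Gamma(x_k)$. By Lemma 2 and (6.3), $\mathbb E_\alpha|z_k-s_k|\to0$ uniformly.

Put $\rho=\tanh((\epsilon-\epsilon_0)/4)$. Draw conditionally independent signs with means $\rho z_k$, and let $\hat s_k$ be $\rho$ times the $k$th sign. Given $\tilde G$, one edge affects only two of the $z_k$. Each of the corresponding sign probabilities changes by a factor of at most $(1+\rho)/(1-\rho)=e^{(\epsilon-\epsilon_0)/2}$. By composition, the estimator belongs to $\mathcal D_n(\epsilon,0)$. Its risk satisfies
$$\mathbb E_\alpha(\hat s_k-s_k)^2=\rho^2+(1-2\rho^2)s_k^2+o(1).$$
When $\epsilon\le4\log(1+\sqrt2)$ we have $2\rho^2\le1$, so this is at most $1-\rho^2+o(1)$.

*Lower bound, Step 1: a swapping inequality.* Put $s_k=1$ on a uniformly random set of $\lfloor n/2\rfloor$ *high* vertices, and $s_k=-1$ on the other, *low*, vertices. By Bernstein's inequality, the following event $\Omega_n$ has probability tending to one:

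- all degrees lie in $[cn,Cn]$;
- the degrees in each class lie in an interval of length $C\sqrt{n\log n}$;
- every high degree exceeds every low degree.

Let $Q$ be the mechanism, extended measurably to $\mathbb R^n$, and put $\sigma=n^{-1/8}$. In the discrete case set $\tilde Q=Q$. In the continuous case set $\tilde Q(\cdot\mid d)=\mathbb E\,Q(\cdot\mid d+\xi)$, with $\xi$ uniform on $[0,\sigma]^n$. By Lemma 3(ii), replacing $Q$ by $\tilde Q$ changes the risk by $o(1)$.

In the continuous case, a nonnegative vector is a degree sequence if no entry exceeds half its sum. To see this, lay the entries as arcs around a circle, and let $a_{ij}$ be the length of the part of arc $i$ antipodal to arc $j$. Thus $d+\xi$ is a degree sequence on $\Omega_n$ for large $n$, and (2.1) applies to $\tilde Q$ there.

On $\Omega_n$, suppose that $i,j$ are low, that $k,l$ are high, and that $|d_i-d_j|<\sigma^2$ and $|d_k-d_l|<\sigma^2$. Obtain $d^*$ by exchanging coordinate $i$ with $k$, and $j$ with $l$. With $t=d_k-d_i>0$,
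$$\|(d+t\mathbf 1_{ij})-(d^*+t\mathbf 1_{kl})\|_1\le4\sigma^2.$$
In the discrete case these two vectors are equal. In the continuous case their laws under $\tilde Q$ are within $4\sigma$ in total variation. Two applications of (2.1) give, for every function $f$ of the output with values in $[0,1]$,
$$\int f\,d\tilde Q(\cdot\mid d)\le e^{2\epsilon}\int f\,d\tilde Q(\cdot\mid d^*)+C\sigma. \tag{6.12}$$

*Step 2: groups of nearly tied vertices.* Fix a large integer $L$. Sort each class by degree, breaking ties by independent uniform labels, and cut it into consecutive blocks of $L$ vertices. The $m$th low block and the $m$th high block together form a *group*. At most $2L+1$ vertices are left over.

Call a group *good* if the degrees in each of its two blocks have range less than $\sigma^2$. On $\Omega_n$, at most $C\sqrt{n\log n}/\sigma^2=o(n)$ groups are not good.

Each vertex carries a triple consisting of its sign, degree and label. Let $\mathcal F$ record the unordered collection of triples and the vertex set of each group. The triples are exchangeable. Hence, given $\mathcal F$, their assignment to vertices is invariant under permutations within a group. The event $\Omega_n$ and the goodness of each group are $\mathcal F$-measurable.

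Round the estimates to a finite grid $\mathcal Y\subset[-1,1]$ of mesh $\eta$. This changes the risk by at most $4\eta$. Work on $\Omega_n$ and fix a good group. Let $\omega(y,\pm)$ be the fraction of its vertices with $\hat s_k=y$ and $s_k=\pm1$. For $y,y'\in\mathcal Y$, put
$$U=\omega(y,-)^2\omega(y',+)^2,\qquad U^*=\omega(y,+)^2\omega(y',-)^2,\qquad H=(U-e^{2\epsilon}U^*)^+.$$

For distinct $i,j,k,l$ in the group, consider $H$ times the indicator of
$$s_i=s_j=-1,\quad s_k=s_l=1,\quad\hat s_i=\hat s_j=y,\quad\hat s_k=\hat s_l=y'.$$
Apply (6.12) to this function, and then use the invariance of the assignment under the double exchange. The exchange reverses the four signs in the indicator and changes $H$ by $O(1/L)$. Now average over all ordered quadruples in the group, of which a fraction $O(1/L)$ have repetitions. We obtain
$$\mathbb E[HU\mid\mathcal F]\le e^{2\epsilon}\,\mathbb E[HU^*\mid\mathcal F]+C(L^{-1}+\sigma).$$
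Equivalently,
$$\mathbb E[H^2\mid\mathcal F]\le C(L^{-1}+\sigma). \tag{6.13}$$

*Step 3: the loss within a group.* The array $\omega$ ranges over a subset of the compact set of probability vectors on $\mathcal Y\times\{-,+\}$ that give mass $1/2$ to each sign. Consider such a vector for which $H=0$ for all $y,y'$. Then
$$\omega(y,-)\,\omega(y',+)\le e^\epsilon\,\omega(y,+)\,\omega(y',-). \tag{6.14}$$
Under $\omega$, let $m_y$ be the conditional mean of the sign given $y$, for those $y$ of positive mass. These means average to zero. Write $m_+\ge0$ for their maximum and $-m_-\le0$ for their minimum. By (6.14),
$$(1+m_+)(1+m_-)\le e^\epsilon(1-m_+)(1-m_-).$$
This says that $\operatorname{artanh}m_++\operatorname{artanh}m_-\le\epsilon/2$. Concavity of $\tanh$ on $[0,\infty)$ gives
$$m_+m_-\le\Big(\frac{m_++m_-}2\Big)^2\le\tanh^2(\epsilon/4).$$
Averaging $(m_+-m_y)(m_y+m_-)\ge0$ shows that the average of $m_y^2$ is at most $m_+m_-$. Consequently
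$$\sum_{y,s}\omega(y,s)(y-s)^2\ge1-\tanh^2(\epsilon/4).$$

By compactness, this bound holds up to an error $\eta$ whenever all the finitely many quantities $H$ are sufficiently small. By (6.13), the conditional probability of that event tends to one, uniformly over good groups, as $n\to\infty$ and then $L\to\infty$. Good groups contain all but $o(n)$ vertices on $\Omega_n$. The lower limit of the Bayes risk is therefore at least $1-\tanh^2(\epsilon/4)-5\eta$. Letting $\eta\to0$ completes the proof. □
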